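# A SHORT PROOF AND A COUNTEREXAMPLE FOR TWO EXTRAGRADIENT METHODS FOR SPLIT COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** F. Wang stated weak convergence theorems for two extragradient methods for the consistent split common fixed point problem with Lipschitz hemicontractive mappings satisfying the demiclosedness principle. We derive the general theorem, which concerns the second method and allows any nonzero bounded linear mapping $A$, from a single three-line estimate. The theorem for the first method assumes that $A^*$ is injective, and we show that it is false as stated. Among such $A$, it holds for all admissible data exactly when $A$ is compact or has closed range. In these cases the same estimate proves it.

**Key Words and Phrases:** Split common fixed point problem, extragradient method, hemicontractive mapping, demiclosedness principle.

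**2020 Mathematics Subject Classification:** 47J25, 47J20, 65J15.

## 1. Introduction

Let $H$ and $H_1$ be real Hilbert spaces and let $A:H\to H_1$ be a nonzero bounded linear mapping. The split feasibility problem of Censor and Elfving [5] asks for a point of a closed convex set $C\subset H$ whose image under $A$ lies in a closed convex set $Q\subset H_1$. Its best known solver is Byrne's CQ method [2]. Censor and Segal [6] replaced $C$ and $Q$ by the fixed point sets of mappings $U:H\to H$ and $T:H_1\to H_1$. The resulting split common fixed point problem is to find
$$x^\dagger\in S:=F(U)\cap A^{-1}(F(T)). \tag{1.1}$$

Directed mappings were treated in [6], and demicontractive and quasi-nonexpansive mappings by Moudafi [11, 12]. A general theory for the quasi-nonexpansive case is developed in [3, 4]. Yao, Liou and Yao [15] considered Lipschitz hemicontractive mappings. Wang [14] obtained larger stepsizes for this class, under the following assumptions:

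(c1) $U$ is an $L$-Lipschitz hemicontraction satisfying the demiclosedness principle;

(c2) $T$ is an $L_1$-Lipschitz hemicontraction satisfying the demiclosedness principle;

(c3) $S\neq\emptyset$.

Throughout, we write
$$f=I-U,\qquad g=I-T,\qquad B=A^*(I-T)A.$$
Wang's two methods are modelled on Korpelevich's extragradient method [10], and both start from an arbitrary $x_0\in H$. *Method I* is
$$\left[\begin{array}{l} y_n=x_n-\tau_nB\big(x_n-\tau_nBx_n\big),\\ x_{n+1}=y_n-\lambda_nf\big(y_n-\lambda_nf(y_n)\big),\end{array}\right. \tag{1.2}$$
and *method II* is
$$\left[\begin{array}{l} y_n=x_n-\alpha_n\tau_nA^*g\big(Ax_n-\tau_ng(Ax_n)\big),\\ x_{n+1}=y_n-\lambda_nf\big(y_n-\lambda_nf(y_n)\big).\end{array}\right. \tag{1.3}$$
For suitable stepsizes, weak convergence to a point of $S$ is asserted in [14, Theorem 4.1] for method I when $A^*$ is injective, and in [14, Theorem 5.1] for method II with no condition on $A$.

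The proof for method II in [14] passes through auxiliary mappings, each of which performs one extragradient step. It identifies their fixed points, shows that they are quasi-nonexpansive, and transfers the demiclosedness principle to them. A separate estimate then accounts for $A$. The only other route we know is to apply the quasi-nonexpansive theory of [3, 4, 12], and this needs the same three facts about the auxiliary mappings.

Our first aim is to remove these steps. We use one estimate, whose gain is expressed directly by the residuals of $T$ and $U$, so that (c1) and (c2) apply as they stand. This proves [14, Theorem 5.1] in full, with slightly weaker conditions on the parameters.

Our second aim is to settle method I. Here the published statement cannot be proved, because it is false. Its proof uses [14, Lemma 2.10], which says that a sequence tends to zero whenever its image under an injective linear mapping does. The unit vectors of $\ell^2$ and the mapping $\operatorname{diag}(1/j)$ contradict that lemma. We prove the theorem when $A$ is compact or has closed range, and we construct a counterexample for every other $A$.

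Section 2 recalls the definitions and Section 3 proves the estimate. Section 4 treats method II, which comes first because it needs no condition on $A$. Section 5 treats method I. Section 6 contains the counterexample and is not used in the convergence proofs.

## 2. Preliminary

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Let $V$ be a self-mapping of a Hilbert space, with fixed point set $F(V)\ne\emptyset$.

**Definition 2.1** The mapping $V$ is *hemicontractive* if
$$\|Vx-q\|^2\le\|x-q\|^2+\kappa\|x-Vx\|^2\quad\text{for all } x \text{ and all } q\in F(V)$$
with $\kappa=1$. It is *demicontractive* if this holds with some $\kappa<1$. It is *pseudocontractive* if $I-V$ is monotone.

**Definition 2.2** The mapping $V$ satisfies the *demiclosedness principle* if $x_n\rightharpoonup x$ and $x_n-Vx_n\to0$ imply $Vx=x$.

The next lemma is the standard argument of Opial [13]; see also [1].

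**Lemma 2.3** *Let $S\subset H$ be nonempty. Suppose that $\{\|x_n-z\|\}$ is nonincreasing for every $z\in S$ and that all weak cluster points of $\{x_n\}$ lie in $S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $p,q$ coincide. The numbers $2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$ converge. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, and $p=q$. □

## 3. A property of hemicontractive mappings

Expanding $\|(x-q)-(x-Vx)\|^2$ turns the inequality of Definition 2.1 into
$$2\langle x-Vx,\,x-q\rangle\ge(1-\kappa)\|x-Vx\|^2. \tag{3.1}$$
Thus $V$ is hemicontractive exactly when the left side is nonnegative for all $x$ and all $q\in F(V)$.

**Lemma 3.1** *Let $M$ be a bounded linear mapping from $H$ to a Hilbert space $H_2$. Let $h:H_2\to H_2$ be $K$-Lipschitz, and let $z\in H$ satisfy*
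$$\langle h(w),\,w-Mz\rangle\ge0\quad\text{for all } w\in H_2. \tag{3.2}$$
*Let $\alpha,s>0$ with $\alpha\|M\|^2\le1$ and $sK\le1$. For $x\in H$, put $x^+=x-\alpha sM^*h\big(Mx-sh(Mx)\big)$. Then*
$$\|x^+-z\|^2\le\|x-z\|^2-\alpha s^2(1-s^2K^2)\|h(Mx)\|^2, \tag{3.3}$$
$$\|x^+-x\|\le2\alpha s\|M\|\,\|h(Mx)\|. \tag{3.4}$$

*Proof.* Put $a=sh(Mx)$ and $b=sh(Mx-a)$, so that $\|a-b\|\le sK\|a\|$. Taking $w=Mx-a$ in (3.2) gives $\langle b,Mx-Mz\rangle\ge\langle a,b\rangle$. Therefore
$$\begin{aligned}
\|x^+-z\|^2-\|x-z\|^2&=\alpha^2\|M^*b\|^2-2\alpha\langle b,Mx-Mz\rangle\\
&\le\alpha\big(\|b\|^2-2\langle a,b\rangle\big)\\
&=\alpha\big(\|a-b\|^2-\|a\|^2\big)\le-\alpha(1-s^2K^2)\|a\|^2.
\end{aligned}$$
This is (3.3), and (3.4) follows from $\|b\|\le2\|a\|$. □

Under (c1) and (c2), it follows from (3.1) that every $z\in S$ satisfies (3.2) for each of the choices
$$(M,h,K)=(I,f,1+L),\qquad(A,g,1+L_1),\qquad\big(I,B,(1+L_1)\|A\|^2\big).$$
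For the last one, note that $\langle Bw,w-z\rangle=\langle g(Aw),Aw-Az\rangle$.

**Remark 3.2** For $M=I$ and $\alpha=1$, this is the classical extragradient computation of [10], which also appears in [14, Lemma 3.2]. A shortened second step, corresponding to $\alpha<1$, is used in [7]. Bounding $\|M^*b\|$ by $\|M\|\|b\|$ is the usual device for CQ-type methods [3]. The simplification here comes from making these estimates together and keeping the term $\|a\|^2$.

## 4. Iterative method II

For both methods we assume that
$$0<\inf_n\lambda_n\le\sup_n\lambda_n<\frac1{1+L}. \tag{4.1}$$

**Theorem 4.1** *Assume* (c1)–(c3), (4.1) *and*
$$0<\inf_n\tau_n\le\sup_n\tau_n<\frac1{1+L_1},\qquad 0<\inf_n\alpha_n\le\sup_n\alpha_n\le\frac1{\|A\|^2}.$$
*Then every sequence $\{x_n\}$ produced by* (1.3) *converges weakly to a point of $S$.*

*Proof.* Apply Lemma 3.1 to the first line of (1.3) with $(M,h,\alpha,s)=(A,g,\alpha_n,\tau_n)$, and to the second line with $(I,f,1,\lambda_n)$. By the conditions on the parameters, there is $c>0$ such that, for all $n$ and all $z\in S$,
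$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c\big(\|g(Ax_n)\|^2+\|f(y_n)\|^2\big).$$
Hence $\{\|x_n-z\|\}$ is nonincreasing, $g(Ax_n)\to0$ and $f(y_n)\to0$. By (3.4), also $y_n-x_n\to0$.

If $x_{n_k}\rightharpoonup\tilde x$, then $y_{n_k}\rightharpoonup\tilde x$ and $Ax_{n_k}\rightharpoonup A\tilde x$. The demiclosedness principle for $U$ and $T$ gives $\tilde x\in S$, and Lemma 2.3 completes the proof. □

**Remark 4.2** In the notation of [14], one has $(I-\mathcal T_\tau)w=\tau g(w-\tau g(w))$. Theorem 5.1 of [14] is therefore the case
$$\tau_n\equiv\tau\in\Big(0,\frac1{1+L_1}\Big),\qquad\sqrt\varepsilon\le\alpha_n\le\frac{1-\sqrt\varepsilon}{\|A\|^2},\qquad\sqrt\varepsilon\le\lambda_n\le\frac{\sqrt{1-\varepsilon}}{1+L}.$$
Theorem 4.1 also allows $\tau_n$ to vary and $\alpha_n$ to equal $1/\|A\|^2$.

## 5. Iterative method I

The stepsize conditions of [14, Theorem 4.1] amount to (4.1) together with
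$$0<\inf_n\tau_n\le\sup_n\tau_n<\frac1{(1+L_1)\|A\|^2}. \tag{5.1}$$

**Theorem 5.1** *Assume* (c1)–(c3), (4.1) *and* (5.1), *and let $A^*$ be injective. Suppose also that one of the following holds:*

(i) *$A$ has closed range;*

(ii) *$A$ is compact;*

(iii) *$T$ is pseudocontractive;*

(iv) *$T$ is demicontractive.*

*Then every sequence $\{x_n\}$ produced by* (1.2) *converges weakly to a point of $S$.*

*Proof.* Lemma 3.1, with $(M,h,\alpha,s)=(I,B,1,\tau_n)$ and then $(I,f,1,\lambda_n)$, gives $c>0$ such that
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c\big(\|Bx_n\|^2+\|f(y_n)\|^2\big)\qquad(z\in S).$$
As before, $Bx_n\to0$, $f(y_n)\to0$ and $y_n-x_n\to0$. Let $x_{n_k}\rightharpoonup\tilde x$. Then $\tilde x\in F(U)$ by (c1), and by Lemma 2.3 it remains to show that $g(A\tilde x)=0$. Since $A^*$ is injective, this is equivalent to $B\tilde x=0$.

(i) The range of $A$ is dense and closed, so $A$ is onto and $A^*$ is bounded below. Hence $g(Ax_n)\to0$, and (c2) applies.

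(ii) Here $Ax_{n_k}\to A\tilde x$, so $B\tilde x=\lim_kBx_{n_k}=0$.

(iii) We use Minty's argument. Since $B$ is monotone, for every $w\in H$ we have
$$\langle Bw,w-\tilde x\rangle=\lim_k\langle Bw-Bx_{n_k},w-x_{n_k}\rangle\ge0.$$
Take $w=\tilde x-sB\tilde x$, divide by $s$ and let $s\downarrow0$. This gives $B\tilde x=0$.

(iv) As in [3, Theorem 8(iv)], inequality (3.1) gives $(1-\kappa)\|g(Ax_n)\|^2\le2\langle Bx_n,x_n-z\rangle\to0$, and (c2) applies. □

**Remark 5.2** Conditions (i) and (ii) hold automatically if $H$ or $H_1$ is finite-dimensional.

## 6. A counterexample for method I

We now show that (i) and (ii) exhaust the linear mappings for which [14, Theorem 4.1] holds.

The first ingredient is an extragradient orbit in $\ell^2$ that stays away from zero although each of its coordinates is summable. Iterations that converge weakly but not strongly go back to Genel and Lindenstrauss [8]. Ours discretizes the classical Rayleigh quotient flow; see [9].

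Let $D=\operatorname{diag}(d_j)$ on $\ell^2$, where $d_j=j/(j+1)$ for $j\ge1$. Put $R(0)=0$ and, for $u\ne0$,
$$r(u)=\frac{\langle Du,u\rangle}{\|u\|^2},\qquad R(u)=r(u)u-Du.$$
Then $\langle R(u),u\rangle=0$ and $\|r(u)I-D\|\le1/2$. For $u\neq0$, the derivative
$$R'(u)\xi=(r(u)I-D)\xi-2\frac{\langle R(u),\xi\rangle}{\|u\|^2}\,u$$
has norm at most $3/2$. Since $R$ is continuous at $0$, it is $2$-Lipschitz on $\ell^2$.

**Lemma 6.1** *Let $0<\tau\le1/4$, and let $u_0\in\ell^2$ have norm $2$ and positive coordinates. Define*
$$w_n=u_n-\tau R(u_n),\qquad u_{n+1}=u_n-\tau R(w_n).$$
*Then $\|w_n\|\ge\|u_n\|\ge1$ for all $n$, and $c_j:=\sum_{n}\big(|u_n(j)|+|w_n(j)|\big)$ is finite for every $j$.*

*Proof.* Put $a=\tau R(u_n)$ and $b=\tau R(w_n)$. Since $a\perp u_n$, we have $\|w_n\|\ge\|u_n\|$. From $\|a-b\|\le\|a\|/2$ we get $\|a\|\le2\|b\|$. Also $\langle Dw_n,b\rangle=-\|b\|^2/\tau$, because $b\perp w_n$. Since $u_n=w_n+a$, it follows that
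$$\langle Du_{n+1},u_{n+1}\rangle-\langle Du_n,u_n\rangle\ge-2\langle Dw_n+Da,b\rangle\ge\frac2\tau\|b\|^2-2\|a\|\|b\|\ge0.$$
In particular, $\|u_n\|^2\ge\langle Du_n,u_n\rangle\ge\langle Du_0,u_0\rangle\ge2$.

By Lemma 3.1 with $M=I$, $h=R$, $\alpha=1$ and $z=0$, the norms $\|u_n\|$ are nonincreasing and $w_n-u_n\to0$. Thus $r(u_n)$ increases to a limit $\rho\le1$, and $r(w_n)\to\rho$. In coordinates,
$$w_n(j)=\big[1-\tau(r(u_n)-d_j)\big]u_n(j),\qquad u_{n+1}(j)=m_{n,j}\,u_n(j),$$
where
$$m_{n,j}=1-\tau(r(w_n)-d_j)\big[1-\tau(r(u_n)-d_j)\big]\ge1-\tfrac18\cdot\tfrac98>0.$$
As $n\to\infty$, the factor $m_{n,j}$ tends to $1-s_j+s_j^2$, where $s_j=\tau(\rho-d_j)$.

If $\rho<1$, then some $s_j$ is negative and $u_n(j)\to\infty$, contradicting $\|u_n\|\le2$. Hence $\rho=1$ and every $s_j$ lies in $(0,1)$. The ratio test now gives $c_j<\infty$. □

**Theorem 6.2** *Suppose that $A$ is not compact and that its range is not closed. Let $U=I$. Then there are a mapping $T$ for which* (c1)–(c3) *hold, constant stepsizes satisfying* (4.1) *and* (5.1), *and a point $x_0$ such that the sequence* (1.2) *has no weak cluster point in $S$.*

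*Proof.* We make the iterates follow the orbit of Lemma 6.1, while a large part of the residual $g(Ax_n)$ lies in directions that $A^*$ almost annihilates.

*Step 1: decomposition of $H_1$.* We apply the spectral theorem to $AA^*$. As this operator is not compact, its spectral subspace $X$ for $[\delta,\infty)$ is infinite-dimensional for some $\delta>0$. On $X$, the inner product $\langle A^*y,A^*y'\rangle$ is equivalent to the given one. An orthonormal sequence for this inner product yields a bounded linear mapping $E:\mathbb R\oplus\ell^2\to H_1$, with range in $X$, such that $A^*E$ is an isometry.

For each $\eta>0$, the spectral subspace $Y_\eta$ for $(0,\eta)$ is infinite-dimensional. Otherwise $Y_{\eta'}=\{0\}$ for some $\eta'>0$. Then $A^*$ would be bounded below on $(\ker A^*)^\perp$, and $A$ would have closed range.

Let $J:\ell^2\to H_1$ be a linear isometry with range in $X^\perp$, to be specified in Step 3. Since $X^\perp$ is invariant under $AA^*$,
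$$E^*AA^*E=I,\qquad E^*AA^*J=0. \tag{6.1}$$

*Step 2: the mapping $T$.* For $y\in H_1$, write $(t,u)=E^*y$ and define
$$\varphi(y)=\max\{0,\,1-|t|\|u\|\},\qquad p(y)=E\big(-\langle Ju,y\rangle,\,R(u)\big)+tJu+\varphi(y)y.$$
The first two terms of $p(y)$ are orthogonal to each other. Their sum is orthogonal to $y$, because
$$-t\langle Ju,y\rangle+\langle R(u),u\rangle+t\langle Ju,y\rangle=0.$$
Hence $\langle p(y),y\rangle\ge0$ and $\|p(y)\|^2\ge t^2\|u\|^2+\varphi(y)^2\|y\|^2$. One of $|t|\|u\|$ and $\varphi(y)$ is at least $1/2$, so
$$\|p(y)\|\ge\tfrac12\min\{1,\|y\|\}. \tag{6.2}$$

Let $P$ be the metric projection onto the closed ball of radius $6\|A\|$ about $0$ in $H_1$. Set $g=p\circ P$ and $T=I-g$. We have $g(0)=0$, and by (6.2), $g(v_n)\to0$ forces $v_n\to0$ for any sequence $\{v_n\}$ in $H_1$. Thus $F(T)=\{0\}$, $S=\ker A$, and $T$ satisfies the demiclosedness principle. Since $y$ is a positive multiple of $Py$, we also have $\langle g(y),y\rangle\ge0$. So $T$ is hemicontractive.

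On the ball, $p$ is built from sums and products of bounded Lipschitz mappings. As $\|J\|=1$, it has there a Lipschitz constant $k$ that depends only on $\|A\|$ and $\|E\|$. Hence $T$ is $L_1$-Lipschitz with $L_1=1+k$, *independently of the choice of $J$*.

*Step 3: the stepsizes and $J$.* Take $L=1$, $\lambda_n\equiv1/4$ and $\tau_n\equiv\tau\in(0,1/4]$ with $\tau(1+L_1)\|A\|^2\le1/2$. Let $u_n$, $w_n$ and $c_j$ be as in Lemma 6.1 for this $\tau$.

Since every $Y_\eta$ is infinite-dimensional, we can successively choose orthonormal vectors $e_1,e_2,\ldots\in X^\perp$ with $\|A^*e_j\|\le2^{-j}/(6c_j)$. Define $Ju=\sum_ju(j)e_j$ and $\sigma_n=\|A^*Ju_n\|+\|A^*Jw_n\|$. Then
$$\sum_n\sigma_n\le\sum_jc_j\|A^*e_j\|\le\frac16. \tag{6.3}$$

*Step 4: the iterates.* Start at $x_0=A^*E(2,u_0)$, so that $\|x_0\|=\sqrt8<3$. As $U=I$, method I reads
$$\bar x_n=x_n-\tau Bx_n,\qquad x_{n+1}=x_n-\tau B\bar x_n.$$
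Lemma 3.1 with $z=0$ gives $\|x_n\|\le3$. Since $B0=0$ and $\tau B$ is $\frac12$-Lipschitz, also $\|\bar x_n\|\le6$.

Consider any $x$ with $\|x\|\le6$ for which $(t,u)=E^*Ax$ satisfies $t\ge1$ and $\|u\|\ge1$. Then $PAx=Ax$ and $\varphi(Ax)=0$, so (6.1) gives
$$E^*ABx=\big(-\langle A^*Ju,x\rangle,\,R(u)\big),\qquad|\langle A^*Ju,x\rangle|\le6\|A^*Ju\|. \tag{6.4}$$

We claim that, for all $n$,
$$E^*Ax_n=(t_n,u_n)\quad\text{with}\quad t_n\ge2-6\sum_{m<n}\sigma_m\ge1.$$
The last inequality is (6.3), and the case $n=0$ follows from (6.1). Assume the claim for $n$. Applying (6.4) at $x_n$ gives $E^*A\bar x_n=(\bar t_n,w_n)$ with $\bar t_n\ge t_n-6\sigma_n\ge1$. Since $\|w_n\|\ge1$, we may apply (6.4) at $\bar x_n$ as well. It gives $E^*Ax_{n+1}=(t_{n+1},u_{n+1})$ with $t_{n+1}\ge t_n-6\sigma_n$, which proves the claim.

The continuous linear functional $x\mapsto\langle Ax,E(1,0)\rangle$ therefore takes the value $t_n\ge1$ at each $x_n$. It vanishes on $S=\ker A$, so no weak cluster point of $\{x_n\}$ lies in $S$. □

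**Example 6.3** On $H=H_1=\ell^2\oplus\ell^2$, the mapping $A=I\oplus\operatorname{diag}(1/j)$ is self-adjoint and injective. It is not compact and its range is not closed. For this $A$, Theorem 6.2 provides data that satisfy all hypotheses of [14, Theorem 4.1] and violate its conclusion.

Theorems 5.1 and 6.2 together give the following characterization.

**Corollary 6.4** *Let $A\neq0$ have injective adjoint. Method I converges weakly to a point of $S$ for all $U,T$ satisfying* (c1)–(c3), *all stepsizes satisfying* (4.1) *and* (5.1), *and all $x_0$, if and only if $A$ is compact or has closed range.*
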